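\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Anchored Competitive Gradient Optimization:\\
Convex--Concave Rates under Opponent-Dependent Hidden Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth zero-sum games on compact convex sets in which each player's loss is \emph{curved convex}: its tangent inequality may fail, but only in proportion to the gradient residual. This holds when each loss is convex in smooth coordinates that may depend on the opponent's strategy. In particular, it holds for zero-sum convex Markov games with a fully supported initial distribution. Extragradient, competitive gradient descent and competitive gradient optimization (CGO) with fixed parameters can all stall on this class. We introduce an anchored, optimistic variant of CGO that needs the constants of the class but not the coordinates, and we prove that its last iterate has duality gap $O(1/T)$. With the mixed Hessian switched off, the method is uncoupled, the players share one step size, and the exponent is optimal for deterministic gradient methods. Given bounded unbiased estimates of gradients and of gradient differences, a variant needs $\widetilde O(\eps^{-2})$ samples. The bounds carry a polynomial factor in a curvature parameter, which we do not optimize.
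\end{abstract}

\section{Introduction}

This paper is about computing a Nash equilibrium of the game
\begin{equation}\label{eq:game}
\min_{x\in\X}\ \max_{y\in\Y}\ f(x,y),
\end{equation}
where $\X,\Y$ are compact and convex and $f$ is smooth, but neither convex in $x$ nor concave in $y$. We write $z=(x,y)$ and $g=(\nabla_xf,-\nabla_yf)$.

Competitive gradient descent (CGD) \cite{cgd} lets the players move to the equilibrium of a local bilinear game. Vyas and Azizzadenesheli \cite{cgo} gave the bilinear term its own weight $\alpha$ and called the result CGO. Their aim was convergence beyond the convex--concave case. Using $\|g\|^2$ as a Lyapunov function, they allow a fixed amount of negative curvature if the interaction is uniformly strong, and they also treat a Minty-type condition called $\alpha$-coherence. Competitive reinforcement learning is among their motivating applications and is left for future work. A Markov game has no reason to satisfy either hypothesis.

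Markov games have a different property. Against a fixed opponent, a player's loss is convex in its occupancy measure. Its negative curvature in policy space is therefore bounded by a multiple of its gradient residual. The Lyapunov function of \cite{cgo} thus controls the nonconvexity that has to be overcome. We turn this observation into a global guarantee.

The difficulty is that the convexifying coordinates depend on the opponent. No single change of variables makes the game convex--concave. What is common to such games is two-sided gradient domination, and the methods built on it pay a polynomial price. For convex Markov games, where dynamic programming is unavailable, the known iteration bounds are of order $\eps^{-4}$ or worse \cite{cmg}. For convex--concave games the answer is $\eps^{-1}$. We close this gap.

Our contributions are the following.
\begin{itemize}
\item We define $(C,R)$-curved games by two inequalities that mention no hidden map. The class contains convex--concave games, ratio games, games that are convex in smooth opponent-dependent coordinates, and smooth convex Markov games with a fully supported initial distribution (Section~\ref{sec:families}).
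\item We show that gradient descent ascent, extragradient, optimistic gradient, CGD and CGO with fixed parameters can keep a constant duality gap forever on this class (Proposition~\ref{prop:stall}).
\item We prove that anchored CGO, given the constants of the class, has duality gap at most $\eps$ at \textbf{every} iterate after
$O\big(\kappa^5\log(2\kappa)\,LR^2/\eps\big)$ steps, plus a term logarithmic in $1/\eps$ (Theorem~\ref{thm:det}). Here $\kappa=\max\{1,CR\}$ and $L$ is a smoothness constant. The initial point is arbitrary, and $\eps$ is not an input.
\item We prove an $\widetilde O(\eps^{-2})$ sample bound when gradients and gradient differences have bounded unbiased estimates (Theorem~\ref{thm:sto}).
\end{itemize}

\section{Related works}

\paragraph{Sequential and two-timescale updates}
Daskalakis, Foster and Golowich \cite{dfg} solve two-sided gradient dominated games with a step-size ratio that vanishes with $\eps$. For stochastic games they need $O(\eps^{-12.5})$ episodes. Alternating updates converge linearly under a two-sided Polyak--\L ojasiewicz (PL) condition \cite{ykh}, and this has been applied to wide neural networks \cite{patel}.

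The closest work is that of Kalogiannis, Vlatakis-Gkaragkounis, Gemp and Piliouras \cite{cmg}, who gave the first polynomial guarantee for zero-sum convex Markov games. They add a regularizer in occupancy space with weight $\mu=O(\eps)$ and then run nested or alternating gradient steps. Their iteration bounds for the regularized problem scale at best like $\mu^{-2}\eps^{-2}$. We regularize in the players' own variables and use no occupancy measure in the algorithm.

\paragraph{Simultaneous updates}
Besides \cite{cgd,cgo}, local bilinear games have been used for policy optimization \cite{copo}. Simultaneous gradient flow can fail under PL conditions \cite{mourrat}. Work on hidden games \cite{flokas,sakos} assumes one map per player that does not depend on the opponent. For ordinary stochastic games, methods that maintain value functions converge in the last iterate \cite{wei} and reach $\widetilde O(1/\eps)$ \cite{cen}. We do not improve on them there. They rely on the Bellman equation, which the games considered here need not have.

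\paragraph{Ideas that we borrow}
Inequality \eqref{eq:cc1} below is a homogeneous form of the $\varphi$-convexity of \cite{dmt}; see also \cite{poliquin}. Interpolating in hidden coordinates is standard in minimization \cite{zkbsw,fhh}. Regularization proportional to the gradient norm appears in Newton methods \cite{doikov}. Anchoring gives $O(1/T)$ residuals for monotone problems \cite{yoon}. Carrying a normal vector through the iteration follows \cite{coz}, and periodic anchor updates appear in \cite{abe}. Our outer potential has the form used for smoothed and doubly smoothed gradient descent ascent \cite{zxsl,zzsbl}. There the regularization weight exceeds the worst negative curvature, whereas ours tends to zero. The stochastic estimator is that of \cite{sarah}, used for monotone inclusions in \cite{csgd}.

\section{Preliminaries}

Norms are Euclidean, $\Z=\X\times\Y$, and $f$ is $C^1$ on a neighborhood of $\Z$. We write $\Pi$ for the projection onto $\Z$ and $\N_\Z(z)$ for the normal cone. A \emph{residual} at $z$ is any vector
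$v=(v^x,v^y)\in g(z)+\N_\Z(z)$. The duality gap is
\[
\Gap(z)=\max_{y'\in\Y}f(x,y')-\min_{x'\in\X}f(x',y).
\]

\begin{definition}[Curved convexity]\label{def:cc}
Let $C\ge0$ and $R>0$. A function $h$ on $\X$ is $(C,R)$-curved convex if, for all $x,x'\in\X$ and all $v\in\nabla h(x)+\N_\X(x)$,
\begin{align}
h(x')&\ge h(x)+\ip{v}{x'-x}-C\|v\|\,\|x'-x\|^2,\label{eq:cc1}\\
h(x')&\ge h(x)-R\|v\|.\label{eq:cc2}
\end{align}
The game \eqref{eq:game} is $(C,R)$-curved if every $f(\cdot,y)$ and every $-f(x,\cdot)$ is $(C,R)$-curved convex. We set $\kappa=\max\{1,CR\}$.
\end{definition}

If $\X$ has diameter $D$, then \eqref{eq:cc1} implies \eqref{eq:cc2} with $R=D+CD^2$. We keep $R$ separate because it is often smaller. Convex functions have $C=0$ and $R=D$. For $C^2$ functions, \eqref{eq:cc1} gives $\nabla^2h\succeq-2C\|\nabla h\|I$ at interior points.

Two consequences will be used throughout. Let $v$ and $v'$ be residuals at $z$ and $z'$. By \eqref{eq:cc2},
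\begin{equation}\label{eq:gap}
\Gap(z)\le\sqrt2\,R\|v\|.
\end{equation}
Adding \eqref{eq:cc1} for the two players gives
$f(x',y)-f(x,y')\ge\ip{v}{z'-z}-C\|v\|\|z'-z\|^2$. Exchanging $z$ and $z'$ and adding again,
\begin{equation}\label{eq:hypo}
\ip{v-v'}{z-z'}\ge-C\big(\|v\|+\|v'\|\big)\|z-z'\|^2 .
\end{equation}

\paragraph{Interaction and smoothness}
Let $B(z)$ be either $\nabla^2_{xy}f(z)$, in which case we assume $f\in C^2$, or identically zero. Put
\[
A(z)=\begin{bmatrix}0&B(z)\\-B(z)^\top&0\end{bmatrix}.
\]
We assume that
\begin{equation}\label{eq:L}
\|g(z')-g(z)-A(z)(z'-z)\|\le L\|z'-z\|\qquad\text{for all }z,z'\in\Z.
\end{equation}
For $B=0$, this says that $g$ is $L$-Lipschitz. For $B=\nabla^2_{xy}f$, it holds with $L$ equal to a bound on the pure Hessian blocks plus $\sup\|B(z)-B(z')\|$. The size of $B$ itself then does not enter $L$.

With $B=\nabla^2_{xy}f$, the constrained CGO step is the unique $z^+\in\Z$ with
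\begin{equation}\label{eq:cgo}
0\in g(z)+\eta^{-1}\big(I+\alpha A(z)\big)(z^+-z)+\N_\Z(z^+).
\end{equation}
Projected gradient descent ascent (GDA) is the case $\alpha=0$, and CGD is the case $\alpha=\eta$.

\section{Motivation}

\subsection{Families of curved games}\label{sec:families}

The three examples below are proved in Appendix~\ref{app:ex}.

\begin{example}[Opponent-dependent coordinates]\label{ex:hidden}
Suppose that for each $y$ we have $f(\cdot,y)=H_y\circ u_y$, where $u_y$ is a bijection from $\X$ onto a convex set $U_y$ and $H_y$ is convex. Let $u_y$ be $\ell_0$-Lipschitz and $\operatorname{diam}U_y\le D_U$. Let $u_y^{-1}$ have an $\ell_2$-Lipschitz Jacobian of norm at most $\ell_1$. Suppose the same for each $-f(x,\cdot)$. Then the game is curved with $C=\ell_2\ell_0^2/2$ and $R=\ell_1D_U$. No regularity of $y\mapsto u_y$ is needed.
\end{example}

For the next example, take a finite state set, a discount $\gamma\in[0,1)$, and an initial distribution $\rho$ with $\rho_{\min}>0$. Let $\X=\prod_s\X_s$ and $\Y=\prod_s\Y_s$, with compact convex factors of diameter at most $D_0$. Let the next-state law $P_s(x_s,y_s)$ be affine in each argument and $\ell$-Lipschitz in each argument, with distances between laws measured in $\|\cdot\|_1$. The discounted state distribution $d$ is the unique solution of
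\begin{equation}\label{eq:flow}
d=(1-\gamma)\rho+\gamma\sum_sd_sP_s(x_s,y_s).
\end{equation}
The occupancy measures of the two players are $(d_s,d_sx_s)_s$ and $(d_s,d_sy_s)_s$.

\begin{example}[Convex Markov games]\label{ex:markov}
Suppose that for each $y$ the payoff $f$ is a convex function of the minimizer's occupancy measure, and that for each $x$ it is a concave function of the maximizer's. Then the game is curved with
\[
C=\frac{\gamma\ell}{(1-\gamma)^2\rho_{\min}},\qquad R=\frac{D_0}{(1-\gamma)\rho_{\min}}.
\]
\end{example}

With directly parametrized policies and at most $m$ actions per player, we have $\ell=\sqrt m$ and $D_0=\sqrt2$. This is the setting of \cite{cmg}. Ordinary stochastic games are the case of linear payoffs.

\begin{example}[Ratio games]\label{ex:ratio}
Let $f=Q/S$, where $Q$ is convex--concave and $S>0$ is affine in each variable. If $\X$ and $\Y$ have diameter at most $D$, the game is curved with $C=\max\|\nabla S\|/\min S$ and $R=D\max S/\min S$.
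\end{example}

The dependence on the opponent is a real enlargement of the hidden convex--concave class. Take $Q=x(1-y)+(1-x)y$ and $S=1+Q$ on $[0,1]^2$. Then $f(\cdot,0)+f(\cdot,1)$ has a strict interior maximum at $x=1/2$. So no single homeomorphism of $[0,1]$ onto a convex set makes both summands convex.

\subsection{Fixed-parameter methods stall}

Let $\X=\Y$ be the closed unit disc in $\mathbb C=\mathbb R^2$. For $\mu\in(0,1]$ set
\begin{equation}\label{eq:spiral}
u(x)=e^{-i|x|^2}x,\qquad f(x,y)=\mu\ip{u(x)}{u(y)}.
\end{equation}
By Example~\ref{ex:hidden} this game is curved, and $C,R,L$ can be taken to be absolute constants.

\begin{proposition}\label{prop:stall}
Start from $z_0=(x,ix)$ with $|x|=1$, and take any step size $\eta>0$. Every iterate of projected GDA, extragradient, optimistic GDA (with $z_{-1}=z_0$) and CGD has duality gap $2\mu$. The same holds for CGO whenever $0\le\alpha\le2/\mu$.
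\end{proposition}

\begin{proof}[Proof Sketch]
The plane $y=ix$ is invariant. On it, $g(z)=\mu(i-2|x|^2)z$, so each method is pushed outward. Appendix~\ref{app:stall} has the details.
\end{proof}

Hence no fixed pair $(\alpha,\eta)$ works on the whole class, even when the constants of the class are fixed.

\section{Convergence results of anchored CGO}

\subsection{The algorithm}

The inputs are $z_0\in\Z$, the constants $C,R,L$, and a number $G>0$ with $G\ge\|g(z_0)\|$. Set
\begin{equation}\label{eq:par}
q=\frac1{150\kappa},\quad a=qR,\quad \beta=10^{-5}q^4,\quad \nu=10^{-3}\beta q^2,\quad
\tau_k=(1-\nu)^k\,\frac{4RG}{a^2}.
\end{equation}
The method keeps an iterate $z$, a normal vector $n\in\N_\Z(z)$, and an anchor $\bar z=(\bar x,\bar y)$. Initially $z=\bar z=z_0$ and $n=0$. It runs in blocks $k=0,1,\dots$. In block $k$, write
\[
\tau=\tau_k,\qquad g_\tau(z)=g(z)+\tau(z-\bar z),\qquad \eta=\frac1{2(L+\tau)}.
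\]
The block consists of $T_k=\lceil8(1+L/\tau)\log(1/\beta)\rceil$ steps $(z,n)\mapsto(z^+,n^+)$, defined by
\begin{align}
&\tilde z=\Pi\big(z-\eta\,(g_\tau(z)+n)\big),\label{eq:pred}\\
&g_\tau(\tilde z)+A(\tilde z)(z^+-\tilde z)+\eta^{-1}(z^+-z)+n^+=0,\qquad n^+\in\N_\Z(z^+).\label{eq:corr}
\end{align}
At the end of the block the anchors are updated:
\begin{equation}\label{eq:anchor}
\bar x\leftarrow\bar x+\beta(x-\bar x),\qquad \bar y\leftarrow y.
\end{equation}

Equation \eqref{eq:corr} is a strongly monotone affine variational inequality, so it has a unique solution. That solution is the Nash equilibrium of the local bilinear game built at $\tilde z$, with penalty centered at $z$. A step costs two gradients, one projection and one local game.

For $B=0$, equation \eqref{eq:corr} is simply $z^+=\Pi(z-\eta g_\tau(\tilde z))$. Each player then uses only its own gradient and the common schedule. The only asymmetry between the players is the weight $\beta$ in \eqref{eq:anchor}, and it does not depend on the target accuracy.

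\subsection{Convergence with exact gradients}

\begin{theorem}\label{thm:det}
Let the game be $(C,R)$-curved and satisfy \eqref{eq:L}. There is an absolute constant $K$ such that, for every $\eps>0$, every iterate $z$ of anchored CGO produced after the first
\[
K\kappa^5\log(2\kappa)\left[\frac{LR^2}{\eps}+\kappa\log\Big(2+\frac{\kappa RG}{\eps}\Big)\right]
\]
steps has $\Gap(z)\le\eps$ and a residual of norm at most $\eps/R$.
\end{theorem}

\begin{proof}[Proof Sketch]
By \eqref{eq:hypo}, the anchored game is $\tau/2$-strongly monotone between points whose residuals are at most $\tau/(4C)$. These points form a thin set, in general not convex, and a bound on the distance to the solution would not keep the iterates inside it. The step \eqref{eq:pred}--\eqref{eq:corr} contracts the anchored residual itself. So it stays in the set and solves the anchored game in $O((1+L/\tau)\log(2\kappa))$ steps.

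The anchors are controlled by a potential $\Psi$. The inequality $\Psi\le a^2\tau$ keeps the next block inside the thin set. It is invariant under rescaling $f$ and $\tau$ together, and each block restores it with $\tau$ replaced by $(1-\nu)\tau$. The number of blocks needed to halve $\tau$ therefore does not depend on $\tau$, and the costs form a geometric series. The full proof is in Appendices~\ref{app:block}--\ref{app:main}.
\end{proof}

Deterministic gradient methods need $\Omega(LR^2/\eps)$ queries on convex--concave games over high-dimensional balls of diameter $R$ \cite{ox}. These games are $(0,R)$-curved. For $B=0$ and fixed $\kappa$, the leading term of Theorem~\ref{thm:det} is therefore optimal.

\begin{corollary}
Consider a convex Markov game as in Example~\ref{ex:markov}, with directly parametrized policies, at most $m$ actions per player, and an $L$-Lipschitz gradient. If both players run anchored CGO with $B=0$ on their own exact policy gradients, the last iterate has duality gap $O(1/T)$ after $T$ steps. The implied constant is polynomial in $L$, $G$, $m$, $1/(1-\gamma)$ and $1/\rho_{\min}$.
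\end{corollary}

\subsection{Convergence with stochastic gradients}

We now assume two oracles, with fresh randomness at each call.
\begin{itemize}
\item[(O1)] At $z$, the first returns a vector with mean $g(z)$, at distance at most $\sigma$ from $g(z)$ almost surely.
\item[(O2)] At $(z,z')$, the second returns a vector $H(z,z')$ with mean $g(z')-g(z)$ and norm at most $L\|z'-z\|$ almost surely.
\end{itemize}
One obtains (O2) by evaluating one $L$-smooth sample at both points. One also obtains it from a bounded stochastic Hessian--vector product at a uniform point of the segment.

Keep \eqref{eq:par} and \eqref{eq:anchor}, and fix $p\in(0,1)$. Put $\delta=\beta R$. In block $k$ let
\begin{gather*}
\Lambda=\log\frac{6(k+1)(k+2)}p,\qquad
b=1+\Big\lfloor\frac{32\sigma^2\Lambda}{\tau^2\delta^2}\Big\rfloor,\\
\eta=\frac{\tau\delta^2}{10^5(L+\tau)^2a^2\Lambda\log(1/\beta)},\qquad
T_k=\Big\lceil\frac{8\log(1/\beta)}{\eta\tau}\Big\rceil.
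\end{gather*}
Let $\hat g$ be the average of $b$ calls to (O1) at the current point. Then repeat $T_k$ times:
\begin{equation}\label{eq:sarah}
z^+=\Pi\big(z-\eta(\hat g+\tau(z-\bar z))\big),\qquad \hat g^+=\hat g+H(z,z^+).
\end{equation}

\begin{theorem}\label{thm:sto}
Let the game be $(C,R)$-curved, and assume (O1) and (O2). With probability at least $1-p$ the following holds for all $\eps>0$. Every iterate produced after the first
\[
\widetilde O\Big(\kappa^{12}\Big[1+\frac{(\sigma^2+L^2R^2)R^2}{\eps^2}\Big]\Big)
\]
oracle calls has $\Gap(z)\le\eps$. The notation hides powers of $\log(2\kappa/p)$ and of $\log(2+RG/\eps)$.
\end{theorem}

The proof is in Appendix~\ref{app:sto}. The exponent $2$ cannot be improved. It is already needed for a linear objective with additive noise \cite{ny}, where (O2) carries no information.

\section{Conclusion}

If each player's nonconvexity is proportional to its own gradient residual, a smooth zero-sum game can be solved with the same dependence on the accuracy as a convex--concave one. The convexifying coordinates may be unknown and may move with the opponent. Our numerical constants are very large, and we do not claim that the powers of $\kappa$ are sharp. We leave open whether the two anchors can be updated symmetrically, and whether $\widetilde O(\eps^{-2})$ samples suffice with (O1) alone.

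\appendix
\part*{Appendices}

\section{Proofs of Examples \ref{ex:hidden}--\ref{ex:ratio}}\label{app:ex}

\begin{lemma}\label{lem:dir}
Suppose that for all $x,x'\in\X$ there is a vector $c$ in the tangent cone of $\X$ at $x$ with
\[
h(x')\ge h(x)+\ip{\nabla h(x)}c,\qquad \|c-(x'-x)\|\le C\|x'-x\|^2,\qquad \|c\|\le R.
\]
Then $h$ is $(C,R)$-curved convex.
\end{lemma}

\begin{proof}
If $v=\nabla h(x)+n$ with $n\in\N_\X(x)$, then $\ip nc\le0$, so $h(x')\ge h(x)+\ip vc$. The two bounds on $c$ now give \eqref{eq:cc1} and \eqref{eq:cc2}.
\end{proof}

Suppose that a curve $x_\theta\in\X$ starts at $x$ with velocity $c$ and satisfies $h(x_\theta)\le(1-\theta)h(x)+\theta h(x')$. Then $c$ is tangent, and differentiating at $\theta=0$ gives the first condition of the lemma. In each example we treat $h=f(\cdot,y)$. The other player is symmetric.

\begin{proof}[Proof of Example \ref{ex:hidden}]
Put $\omega=u_y(x')-u_y(x)$ and $x_\theta=u_y^{-1}(u_y(x)+\theta\omega)$. Convexity of $H_y$ gives the inequality along the curve. The velocity $c=\nabla u_y^{-1}(u_y(x))\,\omega$ has norm at most $\ell_1D_U$. By Taylor's formula,
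$\|x'-x-c\|\le\frac12\ell_2\|\omega\|^2\le\frac12\ell_2\ell_0^2\|x'-x\|^2$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:markov}]
Let $d$ and $d'$ solve \eqref{eq:flow} for $(x,y)$ and $(x',y)$. Their entries are at least $(1-\gamma)\rho_{\min}$. Define
\[
d_\theta=(1-\theta)d+\theta d',\qquad
x_{\theta,s}=\frac{(1-\theta)d_sx_s+\theta d'_sx'_s}{d_{\theta,s}}\in\X_s.
\]
Since $P_s$ is affine in $x_s$, the vector $d_\theta$ solves \eqref{eq:flow} for $(x_\theta,y)$. The occupancy measure of $x_\theta$ is therefore the convex combination of those of $x$ and $x'$. This gives the inequality along the curve.

The velocity is $c_s=(d'_s/d_s)(x'_s-x_s)$. As $\|d'\|\le1$, we get $\|c\|\le R$. Subtracting the two equations \eqref{eq:flow} gives
$\|d'-d\|_1\le\gamma\|d'-d\|_1+\gamma\ell\|x'-x\|$. Hence
\[
\|c-(x'-x)\|\le\max_s\frac{|d'_s-d_s|}{d_s}\,\|x'-x\|\le C\|x'-x\|^2.\qedhere
\]
\end{proof}

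\begin{proof}[Proof of Example \ref{ex:ratio}]
Suppress $y$. The function $Q-h(x)S$ is convex, vanishes at $x$, and has gradient $S(x)\nabla h(x)$ there. So
$S(x')(h(x')-h(x))\ge S(x)\ip{\nabla h(x)}{x'-x}$. Apply Lemma~\ref{lem:dir} with $c=\frac{S(x)}{S(x')}(x'-x)$.
\end{proof}

\section{Proof of Proposition \ref{prop:stall}}\label{app:stall}

The map $u$ is a smooth bijection of the disc that preserves modulus, with inverse $x\mapsto e^{i|x|^2}x$. So $\Gap(z)=\mu(|x|+|y|)$. It suffices to show that the iterates stay on the circle $\{(x,ix):|x|=1\}$.

The map $\Sigma(x,y)=(-iy,ix)$ is an orthogonal involution that preserves $\Z$. Its fixed space is $E=\{(x,ix)\}$, which we identify with $\mathbb C$. From $f\circ\Sigma=-f$ we get $g\circ\Sigma=\Sigma\circ g$. For $z\in E$, the Jacobian of $g$ therefore commutes with $\Sigma$, and so does its skew part $A(z)$. In polar coordinates,
\[
f=\mu|x||y|\cos\big(\arg y-|y|^2-\arg x+|x|^2\big).
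\]
Differentiating gives $g(z)=\mu(i-2|x|^2)z$ on $E$. The radial term is a gradient field, so $A(z)$ acts on $E$ as multiplication by $i\mu$.

\emph{CGO, CGD and GDA.} Let $z$ lie on the circle. By uniqueness and symmetry, the solution of \eqref{eq:cgo} lies in $E$. If it were interior, it would be
\[
z^+=\frac{1+2\eta\mu+i(\alpha-\eta)\mu}{1+i\alpha\mu}\,z.
\]
The squared moduli of the numerator and the denominator differ by $\eta\mu(4+5\eta\mu-2\alpha\mu)$. This is positive if $\alpha=\eta$ or $\alpha\le2/\mu$, which contradicts $z^+$ being interior.

\emph{Extragradient.} Put $\omega=\eta\mu(i-2)$. Since $|1-\omega|>1$, the projected midpoint lies on the circle and equals $t(1-\omega)z$ for some $t\in(0,1)$. Before projection, the next point is $(1-t\omega+t\omega^2)z$. The factor has real part greater than $1$, because $\operatorname{Re}\omega<0<\operatorname{Re}\omega^2$.

\emph{Optimistic GDA.} Before projection, the next point is $(1-2\omega)z_t+\omega z_{t-1}$. Its modulus is at least $|1-2\omega|-|\omega|\ge1+(4-\sqrt5)\eta\mu>1$. \qed

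\section{One block}\label{app:block}

For a state $(z,n)$ in a given block, write
\[
v=g(z)+n,\qquad w=v+\tau(z-\bar z).
\]
Call the state \emph{thin} if $\|v\|\le36a\tau$. Since $Ca\le1/150$, a thin state has $C\|v\|\le\tau/4$. By \eqref{eq:hypo}, any two thin states satisfy
\begin{equation}\label{eq:strong}
\ip{w-w'}{z-z'}\ge\frac\tau2\|z-z'\|^2,\qquad\text{and so}\qquad \|z-z'\|\le\frac2\tau\|w-w'\|.
\end{equation}
Recall that $\delta=\beta R$, and note that $\delta\le10^{-5}a$. A block is
\begin{itemize}
\item \emph{well started} if its first state has $\|z-\bar z\|\le4a$ and $\|w\|\le4a\tau$;
\item \emph{successful} if all its states are thin and its last state has $\|w\|\le\delta\tau$.
\end{itemize}

\begin{lemma}\label{lem:block}
A well started block of steps \eqref{eq:pred}--\eqref{eq:corr} is successful.
\end{lemma}

\begin{proof}
Consider one step. Write $A=A(\tilde z)$, $\Delta=(z-z^+)/\eta$, and
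\[
e(z')=g_\tau(z')-g_\tau(\tilde z)-A(z'-\tilde z).
\]
By \eqref{eq:L}, $\|e(z')\|\le\|z'-\tilde z\|/(2\eta)$. The points $z$ and $z^+$ lie in $\Z$, and $\tilde z=\Pi(z-\eta w)$. Hence $\|z-\tilde z\|\le\eta\|w\|$ and $\|z^+-\tilde z\|\le\eta\|w-\Delta\|$. Together with \eqref{eq:corr}, this gives
\begin{equation}\label{eq:err}
w^+=\Delta+e(z^+),\qquad \|e(z^+)\|\le\tfrac12\|w-\Delta\|,\qquad \|e(z)\|\le\tfrac12\|w\|.
\end{equation}

\emph{A bound that needs no thinness.} The normal cone is monotone and $A$ is skew, so
\[
0\le\ip{n-n^++A(z-z^+)}{\Delta}=\ip{w-\Delta-e(z)}{\Delta}.
\]
Thus $\|\Delta\|\le\frac32\|w\|$. Using \eqref{eq:err} and $\eta\tau\le\frac12$,
\begin{equation}\label{eq:apriori}
\|w^+\|\le3\|w\|,\qquad \tau\|z^+-z\|\le\|w\|.
\end{equation}

\emph{Contraction between thin states.} If both states are thin, \eqref{eq:strong} reads
$\ip{w-\Delta-e(z^+)}{\Delta}\ge\frac{\eta\tau}2\|\Delta\|^2$. Therefore
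\begin{align}
\|w\|^2-\|w^+\|^2
&=\|w-\Delta\|^2-\|e(z^+)\|^2+2\ip{w-\Delta-e(z^+)}{\Delta}\notag\\
&\ge\tfrac34\|w-\Delta\|^2+\eta\tau\|\Delta\|^2\ \ge\ \tfrac{\eta\tau}2\|w\|^2.\label{eq:contr}
\end{align}

\emph{Induction.} Index the states of the block by $j=0,\dots,T_k$. State $0$ is thin, since $\|v_0\|\le8a\tau$. Suppose that states $0,\dots,j$ are thin. Then $\|w_j\|\le\|w_0\|\le4a\tau$ by \eqref{eq:contr}, and $\|z_j-z_0\|\le16a$ by \eqref{eq:strong}. By \eqref{eq:apriori},
\[
\|v_{j+1}\|\le\|w_{j+1}\|+\tau\big(\|z_{j+1}-z_j\|+\|z_j-z_0\|+\|z_0-\bar z\|\big)\le(12+4+16+4)a\tau.
\]
So state $j+1$ is thin. Finally, \eqref{eq:contr} gives
$\|w_{T_k}\|\le4a\tau e^{-T_k\eta\tau/4}\le4a\beta\tau\le\delta\tau$.
\end{proof}

\section{Moving the anchors}\label{app:anchor}

Let $P(x)=\max_yf(x,y)$ and $P^*=\min_xP(x)$. For an anchor $\bar z$ and a weight $\tau$, define
\begin{gather*}
\Phi(x,y)=f(x,y)+\frac\tau2\|x-\bar x\|^2-\frac\tau2\|y-\bar y\|^2,\\
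W=\min_x\max_y\Phi(x,y),\qquad M=\min_x\Big\{P(x)+\frac\tau2\|x-\bar x\|^2\Big\},\qquad
\Psi=2M-W-P^*.
\end{gather*}
All extrema are over $\X$ and $\Y$, and they exist by compactness. Let $\Psi_k$ be the value of $\Psi$ in block $k$.

\begin{lemma}\label{lem:anchor}
Suppose that block $k$ is successful and $\Psi_k\le a^2\tau_k$. Then block $k+1$ is well started and $\Psi_{k+1}\le a^2\tau_{k+1}$.
\end{lemma}

\begin{proof}
Definition~\ref{def:cc} is unchanged when $f$ is divided by $\tau_k$. We may therefore assume $\tau_k=1$ and $\tau_{k+1}=1-\nu$. Let $z=(x,y)$ be the last iterate of block $k$, and put
\[
\xi=x-\bar x,\qquad \zeta=y-\bar y,\qquad r=\|z-\bar z\|,\qquad \phi=\Phi(z).
\]
Let $x^\circ$ attain the minimum defining $M$. A superscript $+$ refers to block $k+1$.

\emph{Step 1: $z$ is an approximate global saddle point of $\Phi$.}
We have $C\|v\|\le\frac14$ and $\|w\|\le\delta$. By \eqref{eq:cc1}, for all $x'\in\X$,
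\begin{equation}\label{eq:growth}
\Phi(x',y)\ge\phi+\ip{w^x}{x'-x}+\tfrac14\|x'-x\|^2\ge\phi+\tfrac18\|x'-x\|^2-2\delta^2.
\end{equation}
In the same way, $\Phi(x,y')\le\phi+2\delta^2$ for all $y'\in\Y$. Hence
\begin{equation}\label{eq:W}
|W-\phi|\le2\delta^2.
\end{equation}

\emph{Step 2: two bounds on $M$.}
From $P(x^\circ)\ge f(x^\circ,y)$ and \eqref{eq:growth},
\begin{equation}\label{eq:Mlow}
M\ge\phi+\tfrac12\|\zeta\|^2+\tfrac18\|x^\circ-x\|^2-2\delta^2.
\end{equation}
By \eqref{eq:cc2}, $P(x)\le f(z)+R\|v^y\|$. Since $\|v^y\|\le\|\zeta\|+\delta$,
\begin{equation}\label{eq:Mup}
M\le f(z)+\tfrac12\|\xi\|^2+R(\|\zeta\|+\delta)=\phi+\tfrac12\|\zeta\|^2+R(\|\zeta\|+\delta).
\end{equation}
Comparing the two bounds,
\begin{equation}\label{eq:close}
\|x^\circ-x\|^2\le8R(\|\zeta\|+\delta)+16\delta^2.
\end{equation}

\emph{Step 3: $\Psi$ and $r$ control each other.}
We have $M-P^*\ge\frac12\|x^\circ-\bar x\|^2$. We also have $\frac18s^2+\frac12t^2\ge\frac1{10}(s+t)^2$ for all real $s,t$. With \eqref{eq:W} and \eqref{eq:Mlow}, these give $\Psi\ge r^2/10-4\delta^2$. Since $\Psi\le a^2$, we get $r\le3.2a$.

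By \eqref{eq:anchor}, $z-\bar z^+=((1-\beta)\xi,0)$, whose norm is at most $r\le4a$. The first anchored residual of block $k+1$ is
\[
w-\big((1-(1-\nu)(1-\beta))\,\xi,\ \zeta\big).
\]
Its norm is at most $\delta+r\le4a(1-\nu)$. So block $k+1$ is well started.

For the reverse bound, \eqref{eq:cc2} gives $P^*\ge\min_{x'}f(x',y)\ge f(z)-R(\|\xi\|+\delta)$. With \eqref{eq:W} and \eqref{eq:Mup},
\begin{equation}\label{eq:Psiup}
\Psi\le\tfrac12r^2+R(\|\xi\|+2\|\zeta\|)+3R\delta+2\delta^2\le3Rr+4R\delta.
\end{equation}
Here we used $\|\xi\|+2\|\zeta\|\le\sqrt5\,r$ and $r\le3.2R/150$.

\emph{Step 4: descent.}
Evaluate the minimum defining $M^+$ at $x^\circ$ and use $\tau^+\le1$:
\begin{equation}\label{eq:Mplus}
M^+\le M-\beta\|\xi\|^2+\beta\|x^\circ-x\|\,\|\xi\|+\tfrac12\beta^2\|\xi\|^2.
\end{equation}
Next take $x'\in\X$ and put $h=x'-x$. Since $\bar y^+=y$,
\begin{align*}
\Phi^+(x',y)
&=\Phi(x',y)+\tfrac12\|\zeta\|^2-\tfrac12\|h+\xi\|^2+\tfrac{1-\nu}2\|h+(1-\beta)\xi\|^2\\
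&\ge\phi-2\delta^2+\tfrac12\|\zeta\|^2+(\tfrac18-\nu)\|h\|^2-\beta\|h\|\|\xi\|-(\beta+\nu)\|\xi\|^2.
\end{align*}
The inequality uses \eqref{eq:growth} and $\frac\nu2\|h+(1-\beta)\xi\|^2\le\nu\|h\|^2+\nu\|\xi\|^2$. Now minimize over $h$, using $\nu\le\frac1{16}$. As $W^+\ge\min_{x'}\Phi^+(x',y)$, equation \eqref{eq:W} gives
\begin{equation}\label{eq:Wplus}
W^+\ge W-4\delta^2+\tfrac12\|\zeta\|^2-(\beta+4\beta^2+\nu)\|\xi\|^2.
\end{equation}
Combining \eqref{eq:Mplus} and \eqref{eq:Wplus},
\[
\Psi^+-\Psi\le-(\beta-5\beta^2-\nu)\|\xi\|^2-\tfrac12\|\zeta\|^2+2\beta\|x^\circ-x\|\,\|\xi\|+4\delta^2.
\]
By \eqref{eq:close} and Young's inequality,
\begin{align*}
2\beta\|x^\circ-x\|\,\|\xi\|
&\le\tfrac\beta2\|\xi\|^2+16\beta R(\|\zeta\|+\delta)+32\beta\delta^2\\
&\le\tfrac\beta2\|\xi\|^2+\tfrac14\|\zeta\|^2+256\beta^2R^2+16\beta R\delta+\delta^2.
\end{align*}
We have $\delta=\beta R$ and $5\beta^2+\nu\le\beta/4$. Therefore
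\begin{equation}\label{eq:descent}
\Psi^+\le\Psi-\tfrac\beta4r^2+277\beta^2R^2=\Psi-\tfrac\beta4r^2+0.00277\,\beta q^2a^2.
\end{equation}

\emph{Step 5: conclusion.}
If $\Psi\le a^2/2$, then \eqref{eq:descent} gives $\Psi^+\le(1-\nu)a^2$ at once. Otherwise \eqref{eq:Psiup} gives
$3Rr\ge a^2/2-4\beta R^2\ge0.48a^2$, so $r\ge0.16\,qa$. Then
\[
\Psi^+\le a^2-(0.0064-0.00277)\,\beta q^2a^2\le(1-\nu)a^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{app:main}

In block $0$ we have $\bar z=z_0$ and $\|w\|\le G\le4a\tau_0$, so the block is well started. By \eqref{eq:cc2},
\[
M\le P(x_0)\le f(z_0)+RG,\qquad \min\{W,P^*\}\ge\min_xf(x,y_0)\ge f(z_0)-RG.
\]
Hence $\Psi_0\le4RG=a^2\tau_0$. By Lemmas~\ref{lem:block} and \ref{lem:anchor} and induction, every block is successful. Every iterate of block $k$ therefore has a residual of norm at most $36a\tau_k$. By \eqref{eq:gap}, its duality gap is at most $51aR\tau_k$.

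Put $\tau_\eps=\eps/(51aR)$, and let $k_\eps$ be the first index with $\tau_{k_\eps}\le\tau_\eps$. Both conclusions hold from block $k_\eps$ on. Since $\tau_k$ is geometric,
\begin{equation}\label{eq:sums}
k_\eps\le1+\frac1\nu\log\Big(1+\frac{204RG}{q\eps}\Big),\qquad
\sum_{k<k_\eps}\tau_k^{-j}\le\frac1{\nu\tau_\eps^{\,j}}\quad(j=1,2).
\end{equation}
The number of earlier steps is
\[
\sum_{k<k_\eps}T_k\le9\log(1/\beta)\Big(k_\eps+\frac{51q}{\nu}\cdot\frac{LR^2}{\eps}\Big).
\]
Finally $1/\nu=O(\kappa^6)$, $q/\nu=O(\kappa^5)$ and $\log(1/\beta)=O(\log2\kappa)$. \qed

\section{Proof of Theorem \ref{thm:sto}}\label{app:sto}

We use the following inequality \cite[Theorem 3.5]{pinelis}. If a martingale $(S_j)$ in a Euclidean space starts at $0$ and has increments of norm at most $c$, then
\begin{equation}\label{eq:pin}
\Pr\Big(\max_{j\le T}\|S_j\|>c\sqrt{2T\Lambda}\Big)\le2e^{-\Lambda}.
\end{equation}

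For the analysis, attach to step \eqref{eq:sarah} the normal vector
$n^+=(z-z^+)/\eta-\hat g-\tau(z-\bar z)\in\N_\Z(z^+)$. The first block starts with $n=0$, and each later block inherits $n$. The terms of Appendix~\ref{app:block} then apply, with $v$ and $w$ defined by the true field $g$.

\begin{lemma}\label{lem:sto}
Conditionally on the past, a well started block of steps \eqref{eq:sarah} is successful with probability at least $1-6e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Write $T=T_k$ and $\ell=L+\tau$. For the states $j$ of the block, put
\[
e_j=\hat g_j-g(z_j),\quad \hat w_j=w_j+e_j,\quad \Delta_j=\frac{z_j-z_{j+1}}\eta,\quad m_j=n_{j+1}-n_j.
\]
Then
\[
\hat w_j=\Delta_j-m_j,\qquad \hat w_{j+1}=\Delta_j+s_j,\qquad s_j=H(z_j,z_{j+1})+\tau(z_{j+1}-z_j).
\]
Monotonicity of the normal cone gives $\ip{m_j}{\Delta_j}\le0$. Hence, whether or not the states are thin,
\begin{equation}\label{eq:sbounds}
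\|\Delta_j\|\le\|\hat w_j\|,\qquad \|s_j\|\le\eta\ell\|\Delta_j\|,\qquad \|e_{j+1}-e_j\|\le2\eta\ell\|\Delta_j\|.
\end{equation}
Define $Y_j=2\ip{\Delta_j}{e_{j+1}-e_j}/\|\hat w_j\|^2$, with $Y_j=0$ if $\hat w_j=0$. The point $z_{j+1}$ is determined before $H(z_j,z_{j+1})$ is drawn. So the $Y_j$ are martingale differences, and $|Y_j|\le4\eta\ell$.

Since $s_j+m_j=(w_{j+1}-w_j)+(e_{j+1}-e_j)$, we have
\[
\|\hat w_{j+1}\|^2-\|\hat w_j\|^2=2\ip{\Delta_j}{w_{j+1}-w_j}+Y_j\|\hat w_j\|^2+\|s_j\|^2-\|m_j\|^2.
\]
Suppose that states $j$ and $j+1$ are thin. By \eqref{eq:strong}, the first term on the right is at most $-\eta\tau\|\Delta_j\|^2$. As $\eta\le\tau/(2\ell^2)$, we have $\|s_j\|^2\le\frac{\eta\tau}2\|\Delta_j\|^2$. Also $\|\hat w_j\|^2\le2\|\Delta_j\|^2+2\|m_j\|^2$. Therefore
\begin{equation}\label{eq:scontr}
\|\hat w_{j+1}\|^2\le\|\hat w_j\|^2\exp\big(-\eta\tau/4+Y_j\big).
\end{equation}

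The parameters satisfy $T\le9\log(1/\beta)/(\eta\tau)$, and hence $\eta\ell\sqrt{2T\Lambda}\le\delta/(64a)$. Apply \eqref{eq:pin} three times. With probability at least $1-6e^{-\Lambda}$ we have $\|e_0\|\le\delta\tau/4$ and, for all $j\le T$,
\[
\Big|\sum_{i<j}Y_i\Big|\le0.01,\qquad
\Big\|\sum_{i<j}(e_{i+1}-e_i)\,\mathbf 1\{\|\hat w_i\|\le5a\tau\}\Big\|\le\frac{\delta\tau}4.
\]
We work on this event.

State $0$ is thin, and $\|\hat w_0\|\le4.1a\tau$. Suppose that states $0,\dots,j$ are thin, with $j<T$. By \eqref{eq:scontr}, $\|\hat w_i\|\le4.2a\tau e^{-i\eta\tau/8}$ for $i\le j$. The indicators up to index $j$ then equal $1$, so $\|e_i\|\le\delta\tau/2$ for $i\le j+1$. Thus $\|w_j\|\le4.3a\tau$, and \eqref{eq:strong} gives $\|z_j-z_0\|\le16.6a$. By \eqref{eq:sbounds} and $\eta\ell\le\frac12$, we have $\|w_{j+1}\|\le6.4a\tau$ and $\|z_{j+1}-z_j\|\le2.1a$. So
\[
\|v_{j+1}\|\le(6.4+2.1+16.6+4)a\tau\le36a\tau,
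\]
and state $j+1$ is thin. At the end of the block,
$\|w_T\|\le4.2a\beta\tau+\delta\tau/2\le\delta\tau$.
\end{proof}

The failure probabilities sum to $\sum_kp/((k+1)(k+2))=p$. Lemma~\ref{lem:anchor} and the initialization in Appendix~\ref{app:main} do not depend on how a block is run. So with probability at least $1-p$ all blocks are successful, and every iterate from block $k_\eps$ on has gap at most $\eps$.

Block $k$ makes
\[
b+T_k=O\Big(\Lambda\log^2(1/\beta)\Big[\frac{a^2}{\delta^2}+\frac{\sigma^2+L^2a^2}{\tau_k^2\delta^2}\Big]\Big)
\]
oracle calls. We have $a^2/\delta^2=O(\kappa^6)$ and $1/(\nu\tau_\eps^2\delta^2)=O(\kappa^{12}R^2/\eps^2)$. Summing over $k<k_\eps$ with \eqref{eq:sums} proves the theorem. \qed

\end{document}
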